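\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{enumitem}
\usepackage{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\DeclareMathOperator{\Var}{Var}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\DD}{\mathcal{D}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\title{\textbf{A Short Proof of Subsampling Validity Under Two-way Clustering with Serial Correlation}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Miao's theorem that subsampling is valid in a two-way clustered panel with serially correlated time effects. The proof rests on one fact: two subsamples drawn at random are asymptotically independent. This fact needs only Fubini's theorem and the definition of strong mixing. Slutsky's theorem and an identity of Hoeffding then give the consistency of the subsampling distribution, and the same fact gives the consistency of the subsampling variance estimator. No sum of covariances, covariance inequality, or truncation is needed. We also show that the original claim of exact coverage fails for one exceptional class of limiting distributions, and we prove it for all others.
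\end{abstract}

\section{Introduction}
Observations in a panel are often dependent both within individuals and within periods. \citet{cgm} propose standard errors for such data, and \citet{menzel} shows that even the sample mean can have a non-Gaussian limit. \citet{chs} allow the time effects to be serially correlated, and \citet{hl} also allow spatially dependent individual effects. For general estimators under serially correlated time effects, \citet{miao} proposes subsampling over disjoint groups of individuals and blocks of consecutive periods. The main theorem of that paper, its Theorem 1, says that the subsampling distribution is consistent whenever a limiting distribution exists, and that its quantiles give valid confidence intervals. Its Theorem 2 treats the associated variance estimator.

The proofs in \citet{miao}, the only ones we know, follow the classical time series arguments of \citet{pr} and \citet{carlstein}. The proof of the main theorem brackets the subsampling distribution between shifts of an infeasible one and splits the variance of the latter into four terms. The last term is controlled by a covariance inequality together with a theorem on the mixing coefficients of independent families \citep{bradley}. The variance estimator requires another decomposition, into five terms, and a truncation lemma.

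A different tradition studies a resampling scheme through two independent replicates. This idea is due to \citet{hoeffding}, who used it for permutation tests. \citet{cr} combine it with Slutsky's theorem, as we do, and general formulations are given by \citet{dd} and \citet{bk}. Closest to our use of it, \citet{ks} express the validity of subsampling for empirical copula processes in terms of two random subsamples. For time series, they deduce that statement from an existing subsampling theorem. We argue in the opposite direction.

The contribution of this paper is a direct verification of Hoeffding's condition for the panel, from which both theorems follow in a few lines. Two random subsamples usually contain different individuals and lie far apart in time. If everything except the time effects is held fixed, the definition of strong mixing applies to them as it stands. The variables that were held fixed are independent between the two subsamples. The argument still compares two moments, but it needs neither the infeasible distribution, the decompositions, the two results on mixing, nor the truncation. Beyond Fubini's theorem, we use only textbook facts about convergence in distribution. We also show that the original statements need a qualification in two boundary cases: a quantile followed by a gap and an atom, and an incomplete group in the variance estimator.

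Section \ref{sec2} treats the subsampling distribution, Section \ref{sec3} treats the variance estimator, and Section \ref{sec4} concludes. Appendices \ref{appA} and \ref{appB} prove the theorems, and Appendix \ref{appC} proves the one lemma they use. Appendix \ref{appD} contains counterexamples, on which those proofs do not depend.

\section{The Subsampling Distribution of a Panel}\label{sec2}
\subsection{Consistency and Quantiles}
We keep the setting and the assumptions of \citet{miao}. The data are $\{X_{nt}:1\leq n\leq N,\ 1\leq t\leq T\}$.

\begin{assumption}\label{a1}
$X_{nt}=f(\alpha_n,\gamma_t,\varepsilon_{nt})$, where $f$ is Borel measurable and the three families $\{\alpha_n\}$, $\{\gamma_t\}$, $\{\varepsilon_{nt}\}$ are mutually independent. The first and third families are each i.i.d., and the second is strictly stationary and strong mixing.
\end{assumption}

Strong mixing means that, as $h\to\infty$,
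\begin{equation}\label{mix}
\alpha_\gamma(h):=\sup|\PP(G\cap H)-\PP(G)\PP(H)|\to0,
\end{equation}
where the supremum is over all $s$, all $G\in\sigma(\gamma_t:t\leq s)$, and all $H\in\sigma(\gamma_t:t\geq s+h)$.

Let $\hat\theta_{NT}$ be a measurable function of the data that estimates a real parameter $\theta$. Given normalizing constants $\tau_{NT}$, let $J_{NT}$ be the distribution function of $\tau_{NT}(\hat\theta_{NT}-\theta)$.

\begin{assumption}\label{a2}
As $N,T\to\infty$, $J_{NT}$ converges weakly to a distribution function $J$.
\end{assumption}

Independently of the variables in Assumption \ref{a1}, partition the individuals into $N_b=\lceil N/b\rceil$ groups $I_1,\dots,I_{N_b}$. All groups but at most one are \emph{complete}, meaning that they have $b$ members. For $1\leq k\leq q=T-l+1$, let $\hat\theta_{b,l,i,k}$ be the estimator computed from $\{X_{nt}:n\in I_i,\ k\leq t<k+l\}$. If $I_i$ is complete, this estimator has the law of $\hat\theta_{bl}$, by Assumption \ref{a1}. On an incomplete group it may be any statistic. The subsampling distribution is
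\[
L(x)=L_{N,T,b,l}(x)=\frac{1}{N_bq}\sum_{i=1}^{N_b}\sum_{k=1}^{q}\one\{\tau_{bl}(\hat\theta_{b,l,i,k}-\hat\theta_{NT})\leq x\}.
\]

\begin{assumption}\label{a3}
As $N,T\to\infty$, we have $b,l\to\infty$, while $b/N$, $l/T$, $\tau_{bl}/\tau_{NT}$, and $N/T-b/l$ tend to $0$.
\end{assumption}

As in \citet[Section 2.1]{miao}, the sizes $(b,l)$ belong to the same asymptotic regime as $(N,T)$. Limit hypotheses on $\hat\theta_{NT}$ therefore apply to $\hat\theta_{bl}$, and in particular $J_{bl}\to J$ weakly. We make no other use of the condition $N/T-b/l\to0$.

For $\alpha\in(0,1)$, define the critical value and the coverage probability by
\[
\hat c=\inf\{x:L(x)\geq1-\alpha\},\qquad \pi_{NT}=\PP\big(\tau_{NT}(\hat\theta_{NT}-\theta)\leq\hat c\big),
\]
and the lower and upper quantiles of $J$ by
\[
c=\inf\{x:J(x)\geq1-\alpha\},\qquad d=\inf\{x:J(x)>1-\alpha\}.
\]

\begin{theorem}\label{thm1}
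Let Assumptions \ref{a1}--\ref{a3} hold.
\begin{enumerate}[label=(\alph*)]
\item $L(x)\to_pJ(x)$ at every continuity point $x$ of $J$.
\item For continuous $J$, $\sup_x|L(x)-J(x)|\to_p0$.
\item For every $\alpha\in(0,1)$,
\begin{equation}\label{cover}
J(c-)\leq\liminf\pi_{NT}\leq\limsup\pi_{NT}\leq J(d).
\end{equation}
In particular, $\liminf\pi_{NT}\geq1-\alpha$ if $J$ is continuous at $c$, and $\pi_{NT}\to1-\alpha$ if $J$ is continuous at both $c$ and $d$.
\end{enumerate}
\end{theorem}

Appendix \ref{appA} gives the proof. Parts (a) and (b) are those of \citet[Theorem 1]{miao}. Part (c) of that theorem asserts $\pi_{NT}\to1-\alpha$ under continuity at $c$ alone. If this hypothesis is imposed for every $\alpha$, then $J$ is continuous and the assertion follows from (c). For a single $\alpha$, it follows from (c) unless $c<d$ and $J$ jumps at $d$. In that remaining case $J(d)>J(d-)=1-\alpha$, and the next result shows that the assertion is false for every such $J$.

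\begin{proposition}\label{prop1}
For every distribution function $J$ and every $\alpha\in(0,1)$, there are a panel, an estimator, and a sequence of sizes $(N,T,b,l)$ that satisfy Assumptions \ref{a1}--\ref{a3} with limit $J$ and for which $\pi_{NT}\to J(d)$.
\end{proposition}

The construction is in Appendix \ref{appD1}. Thus Theorem \ref{thm1} contains the original coverage statement for every pair $(J,\alpha)$ for which that statement is true.

\begin{example}[A Gap Followed by an Atom]
Let $J$ spread mass $0.95$ uniformly over $[0,1]$ and put mass $0.05$ at $2$, and let $\alpha=0.05$. Then $J$ is continuous at $c=1$, but $d=2$, and the coverage probability can tend to $1$.
\end{example}

\subsection{Two Random Subsamples}\label{sec22}
Draw two index pairs $(i,k)$ and $(j,m)$ uniformly from $\{1,\dots,N_b\}\times\{1,\dots,q\}$, independently of each other and of everything else. Put
\[
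\theta^*=\hat\theta_{b,l,i,k},\qquad\theta^{**}=\hat\theta_{b,l,j,m}.
\]
Let $\DD$ be the $\sigma$-field generated by the data and the partition. Given $\DD$, the two draws are i.i.d., and their common law is the empirical law of the subsample estimators. Lemma \ref{le1} in Appendix \ref{appC} says that they are also nearly i.i.d.\ \emph{unconditionally}, with the law of $\hat\theta_{bl}$. Both theorems come from comparing these two descriptions.

\section{Variance Estimation}\label{sec3}
The variance of the subsampling distribution is
\[
\hat\sigma^2=\frac{\tau_{bl}^2}{N_bq}\sum_{i=1}^{N_b}\sum_{k=1}^q(\hat\theta_{b,l,i,k}-\bar\theta)^2,
\qquad
\bar\theta=\frac{1}{N_bq}\sum_{i=1}^{N_b}\sum_{k=1}^q\hat\theta_{b,l,i,k}.
\]
In this section all groups are complete. If $b$ does not divide $N$, the incomplete group is discarded and $N_b$ stands for $\lfloor N/b\rfloor$. Completeness is implicit in the proof of \citet[Theorem 2]{miao}, which treats all subsample estimators as identically distributed. Appendix \ref{appD2} shows that the conclusion can fail without it.

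\begin{theorem}\label{thm2}
Let Assumptions \ref{a1} and \ref{a3} hold. Suppose that $\Var(\tau_{NT}\hat\theta_{NT})\to V<\infty$ and that the variables $\tau_{NT}^4(\hat\theta_{NT}-\EE[\hat\theta_{NT}])^4$ are uniformly integrable. Then $\EE[(\hat\sigma^2-V)^2]\to0$.
\end{theorem}

Appendix \ref{appB} gives the proof. Assumption \ref{a2} is not needed, because a limiting distribution exists along subsequences.

\section{Conclusion and Discussion}\label{sec4}
The dependence in the panel enters both proofs only through Lemma \ref{le1}. To cover another design, it is therefore enough to check that two random subsamples have the right law and are asymptotically independent.

It matters that the two subsamples come from different groups. Lemma 1 of \citet{miao} bounds the covariance of bounded functions of two subsamples by a multiple of $\alpha_\gamma$ whenever their periods do not overlap. This fails within a single group, because individual effects persist over time (Appendix \ref{appD2}). Such pairs have frequency $1/N_b$, so the original argument can be repaired by treating them separately. In our proof they are part of one exceptional event of vanishing probability.

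\appendix
\section*{Appendix}

\section{Proof of Theorem \ref{thm1}}\label{appA}
\begin{proof}
(a): By Lemma \ref{le1}, applied to half-lines, and the convergence of $J_{bl}$,
\[
\big(\tau_{bl}(\theta^*-\theta),\ \tau_{bl}(\theta^{**}-\theta)\big)\to_d(Z,Z'),
\]
where $Z$ and $Z'$ are independent with distribution function $J$. Assumptions \ref{a2} and \ref{a3} give $\tau_{bl}(\hat\theta_{NT}-\theta)\to_p0$. By Slutsky's theorem, the pair
\[
(Y,Y')=\big(\tau_{bl}(\theta^*-\hat\theta_{NT}),\ \tau_{bl}(\theta^{**}-\hat\theta_{NT})\big)
\]
has the same limit. Given $\DD$, the variables $Y$ and $Y'$ are independent with distribution function $L$. Hence, at a continuity point $x$ of $J$,
\[
\EE[L(x)]=\PP(Y\leq x)\to J(x),\qquad
\EE[L(x)^2]=\PP(Y\leq x,\,Y'\leq x)\to J(x)^2.
\]
The second identity is the one used by \citet{hoeffding}. It follows that $\EE[(L(x)-J(x))^2]\to0$.

The other two parts follow from (a) by standard monotonicity arguments, the first of which is P\'olya's.

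(b): Fix an integer $K\geq2$ and choose $x_r$ with $J(x_r)=r/K$ for $0<r<K$. Since $L$ and $J$ are distribution functions,
\[
\sup_x|L(x)-J(x)|\leq\frac1K+\max_{0<r<K}|L(x_r)-J(x_r)|.
\]
The maximum tends to $0$ in probability by (a), and $K$ is arbitrary.

(c): Let $x<c$ and $y>d$ be continuity points of $J$, so that $J(x)<1-\alpha<J(y)$. By (a), with probability tending to one, $L(x)<1-\alpha<L(y)$ and hence $x\leq\hat c\leq y$. Therefore
\[
J_{NT}(x)-o(1)\leq\pi_{NT}\leq J_{NT}(y)+o(1).
\]
Letting $N,T\to\infty$, and then $x\uparrow c$ and $y\downarrow d$, gives (\ref{cover}). The last assertions hold because $J(z-)\leq1-\alpha\leq J(z)$ for $z=c$ and for $z=d$.
\end{proof}

\section{Proof of Theorem \ref{thm2}}\label{appB}
\begin{proof}
Put $W=\tau_{bl}(\theta^*-\EE[\hat\theta_{bl}])$ and $\widetilde W=\tau_{bl}(\theta^{**}-\EE[\hat\theta_{bl}])$. Each has the law of $\tau_{bl}(\hat\theta_{bl}-\EE[\hat\theta_{bl}])$, so $\EE[W]=0$ and $\EE[W^2]\to V$. By tightness, every subsequence has a further subsequence along which $W$ converges in distribution to some $Z$, and it suffices to work along the latter. Lemma \ref{le1} then gives $(W,\widetilde W)\to_d(Z,Z')$, with $Z'$ an independent copy of $Z$.

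The variables $W$, $W^2$, $W\widetilde W$, and $W^2\widetilde W^2$ are bounded in absolute value by $1+W^4+\widetilde W^4$, which is uniformly integrable. Their means therefore converge to the means of their limits. Thus $\EE[Z]=0$, $\EE[Z^2]=V$, $\EE[W\widetilde W]\to0$, and $\EE[W^2\widetilde W^2]\to V^2$.

Let $S=\EE[W^2\mid\DD]$ and $M=\EE[W\mid\DD]$. Since $W$ and $\widetilde W$ are i.i.d.\ given $\DD$,
\[
\EE[S]\to V,\qquad\EE[S^2]=\EE[W^2\widetilde W^2]\to V^2,\qquad\EE[M^2]=\EE[W\widetilde W]\to0.
\]
Finally, $\hat\sigma^2=S-M^2$ lies in $[0,S]$, so
\[
\EE[(\hat\sigma^2-V)^2]\leq\EE[S^2]-2V\big(\EE[S]-\EE[M^2]\big)+V^2\to0.\qedhere
\]
\end{proof}

\section{Technical Lemma and Proof}\label{appC}
\begin{lemma}\label{le1}
Let Assumption \ref{a1} hold, let $\mu$ be the law of $\hat\theta_{bl}$, and let $\theta^*,\theta^{**}$ be the draws of Section \ref{sec22}. For all Borel sets $A$ and $B$,
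\[
\big|\PP(\theta^*\in A,\,\theta^{**}\in B)-\mu(A)\mu(B)\big|\leq\alpha_\gamma(l)+\frac{3}{N_b}+\frac{4l}{q}.
\]
This holds whether an incomplete group is kept or discarded. Under Assumption \ref{a3}, the right side tends to $0$.
\end{lemma}

\begin{proof}
Outside an event of probability at most $3/N_b+4l/q$, the drawn groups $I_i$ and $I_j$ are distinct and complete, and $|k-m|\geq2l$. The partition and the indices are independent of the panel. It therefore suffices to fix such values for them and prove the bound $\alpha_\gamma(l)$.

Let $G=\{\hat\theta_{b,l,i,k}\in A\}$ and $H=\{\hat\theta_{b,l,j,m}\in B\}$. Write $\PP_\gamma$ for probability over $\{\gamma_t\}$ with all $\alpha_n$ and $\varepsilon_{nt}$ held fixed. By independence and Fubini's theorem, $\EE[\PP_\gamma(\cdot)]=\PP(\cdot)$. With those variables fixed, $G$ and $H$ are determined by two stretches of $\{\gamma_t\}$ that are more than $l$ periods apart. So definition (\ref{mix}) gives
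\begin{equation}\label{frozen}
|\PP_\gamma(G\cap H)-\PP_\gamma(G)\PP_\gamma(H)|\leq\alpha_\gamma(l).
\end{equation}
Now $\PP_\gamma(G)$ is a function of the $\alpha_n$ and $\varepsilon_{nt}$ with $n\in I_i$, and $\PP_\gamma(H)$ is a function of those with $n\in I_j$. They are therefore independent, and their means are $\mu(A)$ and $\mu(B)$. Taking expectations in (\ref{frozen}) yields $|\PP(G\cap H)-\mu(A)\mu(B)|\leq\alpha_\gamma(l)$.
\end{proof}

\section{Other Technical Details}\label{appD}
In both constructions below, $X_{nt}=\alpha_n$, the time effects are i.i.d., and $\theta=0$.

\subsection{The Construction for Proposition \ref{prop1}}\label{appD1}
Write $p=1-\alpha$ and $Q(u)=\inf\{x:J(x)\geq u\}$. Let $\alpha_n$ be uniform on $(0,1)$, and set
\[
\tau_{NT}=N,\qquad\hat\theta_{NT}=\frac{g_N(X_{11})}{N},\qquad
g_N(u)=\begin{cases}d+1/N,&u\leq1/N,\\ Q(u)+1/N,&u>1/N.\end{cases}
\]
The root $R=\tau_{NT}\hat\theta_{NT}=g_N(\alpha_1)$ converges almost surely to $Q(\alpha_1)$, whose distribution function is $J$. With $N=T=b^4$ and $l=b\to\infty$, Assumptions \ref{a1}--\ref{a3} hold.

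Let $U_i$ be the individual effect of the first member of $I_i$. The $U_i$ are i.i.d.\ uniform, and $L$ is the empirical distribution function of the $b^3$ numbers $g_b(U_i)-b^{-3}R$. Since $Q(u)\geq d$ for $u>p$, the inequality $g_b(u)<d+1/b$ forces $1/b<u\leq p$. With probability tending to one, $1/N+b^{-3}R<1/b$, and then
\[
L(d+1/N)\leq b^{-3}\sum_{i=1}^{b^3}\one\{1/b<U_i\leq p\}.
\]
For $b>1/p$, the right side has mean $p-1/b$ and variance at most $b^{-3}$. By Chebyshev's inequality, it is less than $p$ with probability at least $1-1/b$. Hence $\PP(\hat c\geq d+1/N)\to1$.

Finally, $Q(\alpha_1)\leq d$ implies $R\leq d+1/N$, so $\liminf\pi_{NT}\geq J(d)$. Together with (\ref{cover}), this gives $\pi_{NT}\to J(d)$.\qed

\subsection{Shared and Incomplete Groups}\label{appD2}
Let $\alpha_n$ be standard normal, let $\hat\theta_{NT}$ be the sample mean, and let $\tau_{NT}=\sqrt N$. Take $N=T=b^2+1$ and $l=b\to\infty$. The root is exactly standard normal, so Assumptions \ref{a1}--\ref{a3} and the moment conditions of Theorem \ref{thm2} hold, with $V=1$.

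The indicator $\one\{\hat\theta_{b,l,i,k}\leq0\}$ does not depend on $k$. Two such indicators from the same group thus have covariance $1/4$ at every lag, although $\alpha_\gamma(h)=0$ for all $h\geq1$.

Next, suppose that the incomplete group, which has one member, is kept in $\hat\sigma^2$ with its own sample mean. The $b+1$ group means are independent and centered. One has variance $1$ and the others have variance $1/b$, so their variances sum to $2$. Therefore
\[
\EE[\hat\sigma^2]=\frac{b}{b+1}\Big(1-\frac{1}{b+1}\Big)\cdot2\to2\neq V,
\]
and $\hat\sigma^2$ does not converge to $V$ in $L^2$.

\end{document}
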